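# The Minimax Noise Sensitivity over All Random Sensing Matrices in the Sparse Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—An unknown $k$-sparse vector in $\mathbb R^n$ is to be estimated from $m$ noisy linear measurements. Sharp minimax results for this problem usually fix the sensing matrix to be i.i.d. Gaussian. This paper optimizes the matrix as well. The minimum is over all estimators and all nonadaptive random matrices with at most the expected energy of a standard Gaussian matrix. The maximum is over all $k$-sparse vectors, chosen before the matrix is drawn. When $k\to\infty$, $k/n\to0$ and $2k\log(n/k)/m\to c\in(0,\infty)$, we show that the minimax ratio of expected squared error to noise variance converges to $(e^c-1)/c-1$. Gaussian and Haar matrices are worse by a factor exceeding $\max(2,c)$. The optimum is approached by scaling the columns of a Gaussian matrix by explicit random gains. Iterative thresholding then comes arbitrarily close to it with probability tending to one.

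We also find the sharp constant in nonadaptive $\ell_2/\ell_2$ sparse recovery, where the matrix is unconstrained. Fix $C>1$, and require each vector to be recovered with expected squared error at most $C$ times that of its best $k$-term approximation. For $k\to\infty$ and $k/n\to0$, the necessary and sufficient number of measurements is $(2/c+o(1))\,k\log(n/k)$, where $(e^c-1)/c=C$.

## I. INTRODUCTION

In compressed sensing one observes
$$y=Ax+w, \tag{1}$$
where $A$ is a known $m\times n$ matrix, $x$ has at most $k$ nonzero entries, and $w\sim\mathcal N(0,\sigma^2I)$. The noise sensitivity of a recovery method is the largest ratio of its mean-squared error to $\sigma^2$ [1].

Reeves and Donoho [2] studied the smallest noise sensitivity that any estimator can have when $A$ is i.i.d. Gaussian. They showed that it stays bounded whenever the sampling rate $m/n$ exceeds the sparsity rate $k/n$ by a fixed amount. The matrix, however, is also a design choice. The best performance over all matrices has been known up to constant factors [3]–[5].

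This paper determines that performance exactly in the sparse limit. The answer is
$$\Phi(c)=\frac{e^c-1}{c}-1=\int_0^1(e^{cu}-1)\,du,\qquad c=\lim\frac{2k\log(n/k)}{m}.$$
Table I compares it with a lower bound for Gaussian matrices.

**Table I.** Limiting ratio of squared error to noise variance.

| $c$ | 0.1 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Optimal matrix: $\Phi(c)$ | 0.052 | 0.297 | 0.718 | 2.19 | 12.4 |
| Gaussian or Haar: at least $e^c-1$ | 0.105 | 0.649 | 1.72 | 6.39 | 53.6 |

The gain comes from randomizing the column norms. If all columns have the same norm, a bad signal can place every nonzero entry just below the detection threshold. If the norms are random, it cannot. One distribution of norms balances all amplitudes against each other, and a converse for the Gaussian broadcast channel shows that no matrix does better.

### A. Problem Formulation

A *design* is a random matrix $A$, independent of $w$, whose distribution does not depend on $x$ and which obeys
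$$\mathbb E\|A\|_F^2\le mn. \tag{2}$$
The estimator may use the random variables from which $A$ was built. This is only a convenience, since they can be simulated given $A$. With $B_n(k)$ the set of $k$-sparse vectors, define
$$R_n(m,k)=\inf_{A}\ \inf_g\ \sup_{x\in B_n(k)}\ \sup_{\sigma>0}\ \frac{\mathbb E\|g(A,Ax+w)-x\|^2}{\sigma^2}.$$
In the normalization with unit-energy columns and error per coordinate, the noise sensitivity is $(m/n)R_n(m,k)$.

We also consider a problem that needs no normalization. Let $e_k(x)$ be the Euclidean distance from $x$ to $B_n(k)$. For $C>1$, let $m_n(k,C)$ be the least $m$ for which some random $m\times n$ matrix and some estimator satisfy
$$\mathbb E\|g(A,Ax)-x\|^2\le C\,e_k(x)^2\qquad\text{for every }x\in\mathbb R^n. \tag{3}$$
The estimate is not required to be sparse.

Logarithms are natural. Throughout, $\Lambda=\log(n/k)$ and $c_n=2k\Lambda/m$. The main asymptotic regime is
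$$k\to\infty,\qquad k/n\to0,\qquad c_n\to c\in(0,\infty). \tag{4}$$
It implies $k=o(m)$ and $m=o(n)$.

### B. Relation to Previous Work

Candès and Davenport [3] proved a lower bound of order $c_n$ for every matrix. Guarantees like (3) are known as instance optimality, or $\ell_2/\ell_2$ recovery [6]. For $C=1+\epsilon$, Gilbert, Li, Porat and Strauss [4] achieved the guarantee in probability with $O(k\Lambda/\epsilon)$ measurements. Price and Woodruff [5] proved a lower bound of the same order from the capacity of the Gaussian channel. These results do not identify the constants.

For Gaussian matrices, the minimax ratio is asymptotic to $c_n$ when $k/n\to0$ and $c_n\to0$ [7], [8]. Verzelen [9] showed that it grows exponentially with $c_n$. The all-or-nothing transition of Reeves, Xu and Zadik [10] is the source of the bound $e^c-1$ in Table I. Spatially coupled matrices [11] attain the optimal sampling rate with efficient decoding, but their stability constant depends on the distribution of the signal.

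Several ingredients come from earlier work. Unequal column powers with successive decoding are used in sparse superposition codes [12], where the amplitudes are known. Layering against an unknown signal strength is the broadcast approach of Shamai and Steiner [13]. Random rescaling of coordinates appears in precision sampling [14], and hard thresholding with a decreasing threshold is analyzed in [15]. Our converse follows Bergmans' entropy power argument [16], and it uses reverse hypercontractivity in the manner of Liu, van Handel and Verdú [17].

The new steps are a gain distribution that controls all amplitude patterns at once (Lemma 7), and the extraction of decodable messages from an arbitrary matrix (Lemma 9).

## II. UPPER BOUNDS

This section describes the design and its decoder. Assume (4), fix $\eta>0$, and set
$$c_1=c+\eta,\qquad c_2=c+2\eta,\qquad \Phi_\eta=e^\eta\,\frac{e^{c_2}-1}{c_2}-1.$$
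Note that $\Phi_\eta\to\Phi(c)$ as $\eta\to0$.

Let $G$ have i.i.d. $\mathcal N(0,1)$ entries. Let $U_1,\dots,U_n$ be i.i.d. uniform on $[0,1]$ and independent of $G$. The design is
$$A=G\,\mathrm{diag}(\sqrt{s_1},\dots,\sqrt{s_n}),\qquad s_i=\frac{e^{\eta+c_2U_i}-1}{\Phi_\eta}. \tag{5}$$
Since $\mathbb E s_i=1$, it obeys (2). The gains $s_i$ lie in a fixed interval $[s_-,s_+]$ with $s_->0$.

The decoder estimates the vector $z$ with entries $z_i=\sqrt{s_i}\,x_i$. Put
$$h=\lfloor\min(k,\Lambda)^{1/3}\rfloor,\qquad \tau_t=(1-1/h)^t\,\|y\|/\sqrt m.$$
Starting from $z^0=0$, iterate
$$z^{t+1}=\mathcal H\Big(z^t+\tfrac1mG^{\mathsf T}(y-Gz^t);\ \tau_t\sqrt{c_1/k}\Big), \tag{6}$$
where $\mathcal H(\cdot\,;a)$ sets entries of magnitude at most $a$ to zero. Write $x^t_i=z^t_i/\sqrt{s_i}$.

The decoder stops and outputs $\hat x=x^{t+1}$ as soon as $\|y-Gz^{t+1}\|>\sqrt m\,\tau_{t+1}$ or $z^{t+1}$ has more than $hk$ nonzero entries. If it never stops, $\hat x$ is the limit of the iterates, or zero if there is no limit. The decoder does not use $\sigma$.

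The first result covers arbitrary vectors. Its proof is in Section IV.

**Theorem 1.** *Assume (4) and fix $\eta>0$. There is a sequence $\gamma_n\to0$ such that, for every $x\in\mathbb R^n$ and $\sigma\ge0$, with probability at least $1-\gamma_n$,*
$$\|\hat x-x\|^2\le e_k(x)^2+(\Phi_\eta+\gamma_n)\,\nu^2,\qquad \nu^2=\sigma^2+e_k(x)^2. \tag{7}$$
*On the same event, every computed iterate $x^{t+1}$ obeys this bound with $\nu$ replaced by $\tau_t$.*

For $\nu>0$, the iteration may therefore be cut off at any $t\ge h\log(\tau_0/\nu)$. Each step takes $O(mn)$ operations.

Because $x$ is unbounded, a rare failure could still ruin the expected error. We guard against this with the maximum likelihood estimator, whose uniform stability is the main idea of [2]. This safeguard uses exhaustive search.

Write $w=\sigma w_0$ with $w_0$ standard Gaussian, and set $\bar G=[G\ \ w_0]$ and $\bar z=(z,\sigma)$. Then $y=\bar G\bar z$. We embed $\mathbb R^n$ in $\mathbb R^{n+1}$ by appending a zero, and write $\mathbb R^T$ for the vectors supported on $T\subset\{1,\dots,n\}$.

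**Theorem 2.** *Assume (4) and fix $\eta>0$. For the design (5) there is an estimator $\tilde x$, not using $\sigma$, such that uniformly over $x\in\mathbb R^n$ and $\sigma\ge0$,*
$$\mathbb E\|\tilde x-x\|^2\le e_k(x)^2+(\Phi_\eta+o(1))\,\nu^2.$$

*Proof:* Let $x^{\rm ML}$ minimize $\|y-Au\|$ over $u\in B_n(k)$, and let $\hat\nu=\|y-Ax^{\rm ML}\|/\sqrt m$. Given the gains, the residual of the best $k$-term approximation of $x$ has i.i.d. Gaussian entries of variance at most $s_+\nu^2$. Hence $\mathbb E\hat\nu^8=O(\nu^8)$.

Let $\kappa$ be the smallest singular value of $\bar G/\sqrt m$ on $\mathbb R^T+\mathbb R\bar z$, minimized over $|T|=k$. Then
$$\|x^{\rm ML}-x\|\le\frac{\hat\nu}{\kappa\sqrt{s_-}}.$$
For an $m\times d$ standard Gaussian matrix with $2\le d\le m$, the smallest singular value is at most $u\sqrt m$ with probability at most $(emu/(m-d+1))^{m-d+1}$ [18, Prop. A.3]. For large $n$ we have $k+1\le m/2$ and $\binom nk\le e^{cm}$. A union bound gives
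$$\mathbb P[\kappa\le u]\le(2e^{1+2c}u)^{m/2}\qquad(u>0).$$
Thus $\mathbb E\kappa^{-8}=O(1)$, and $\kappa\ge\kappa_0:=e^{-2-2c}$ with probability $1-o(1)$.

Let $\tilde x$ be the projection of $\hat x$ onto the ball of radius $\hat\nu/(\kappa_0\sqrt{s_-})$ centered at $x^{\rm ML}$. When $\kappa\ge\kappa_0$ this ball contains $x$, so projecting does not increase the error. Hence $\tilde x$ obeys (7) outside an event of probability $o(1)$. In all cases,
$$\|\tilde x-x\|\le(\kappa^{-1}+\kappa_0^{-1})\,\hat\nu/\sqrt{s_-},$$
and the right side has fourth moment $O(\nu^4)$. By Cauchy–Schwarz, the exceptional event contributes $o(\nu^2)$. ∎

## III. LOWER BOUNDS

The lower bounds use one prior at many noise levels. Let $B=\lfloor n/k\rfloor$, and split the first $kB$ coordinates into $k$ sections of length $B$. Independently in each section, choose a uniform position and a uniform sign, and put the value $\pm k^{-1/2}$ there. Call the resulting unit vector $X$. It satisfies
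$$\mathbb E\,XX^{\mathsf T}\preceq I/(n-k). \tag{8}$$
For $W\sim\mathcal N(0,I_m)$, with $A$, $X$ and $W$ independent, define
$$\mathrm{mmse}(N)=\mathbb E\big\|X-\mathbb E[X\mid A,\,AX+\sqrt N\,W]\big\|^2.$$

The next result is non-asymptotic. It is proved in Section V.

**Theorem 3.** *Let $1\le k<n$, and let $A$ be any design. Suppose that $R>0$ and $\beta\ge0$ satisfy $\mathrm{mmse}(N)\le RN+\beta$ for all $0<N\le1/R$. Then for every integer $L\ge2$,*
$$R\ge\Big(1-\frac kn\Big)\Big(1-\frac1L\Big)\Big[e^{-\omega c_n}\big(1+\Phi(c_n)\big)-1\Big], \tag{9}$$
*where $\omega=\beta+2^{-k}+1/L+3L^2/\Lambda$.*

Suppose that $k\to\infty$, $k/n\to0$, $\beta\to0$ and $c_n$ is bounded. Taking $L=\lceil\Lambda^{1/3}\rceil$ gives $\omega\to0$. Since $\Phi(c_n)\ge c_n/2$, the bound (9) becomes
$$R\ge(1-o(1))\,\Phi(c_n). \tag{10}$$

### A. The exact limits

**Theorem 4.** *If $k\to\infty$, $k/n\to0$ and $c_n$ is bounded, then*
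$$R_n(m,k)=(1+o(1))\,\Phi(c_n).$$
*In particular, $R_n(m,k)\sim k\log(n/k)/m$ when $c_n\to0$.*

*Proof:* If an estimator has ratio at most $R$, then $\mathrm{mmse}(N)\le RN$ for all $N$. So (10) gives the lower bound.

For the upper bound, pass to a subsequence on which $c_n\to c$. If $c>0$, apply Theorem 2 and let $\eta\to0$. If $c=0$, fix $c_0>0$ and use only $m_0=\lceil2k\Lambda/c_0\rceil$ rows, multiplied by $\sqrt{m/m_0}$. This gives
$$R_n(m,k)\le\frac{m_0}{m}R_n(m_0,k)\le(1+o(1))\,c_n\,\frac{\Phi(c_0)}{c_0}.$$
Finally, $\Phi(c_0)/c_0\to1/2$ as $c_0\to0$. ∎

The lower bound also holds if the design and the estimator know $\sigma$, because one can vary the amplitude of $X$ instead of the noise level.

**Theorem 5.** *Fix $C>1$, and let $c>0$ solve $(e^c-1)/c=C$. If $k\to\infty$ and $k/n\to0$, then*
$$m_n(k,C)=\Big(\frac2c+o(1)\Big)\,k\log\frac nk.$$
*The threshold is the same if (3) is replaced by the requirement that $\|g(A,Ax)-x\|^2\le Ce_k(x)^2$ with probability tending to one, uniformly in $x$. That is, $\lceil ak\Lambda\rceil$ measurements suffice for each fixed $a>2/c$, and do not suffice for $0<a<2/c$.*

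*Proof:* Let $m=\lceil ak\Lambda\rceil$, so that $c_n\to2/a$. If $a>2/c$, then $1+\Phi(2/a)<C$. Both guarantees follow from Theorems 1 and 2 with $\sigma=0$ and $\eta$ small.

Now let $a<2/c$, and suppose that either guarantee holds along a subsequence. Enlarging the row space and changing its basis loses no information, so we may assume $AA^{\mathsf T}=nI_m$. Then (2) holds. For $0<N\le1/(C-1)$, take
$$x=X+\sqrt{N/n}\,Z,\qquad Z\sim\mathcal N(0,I_n).$$
We have $e_k(x)^2\le N\|Z\|^2/n$. Also $Ax=AX+\sqrt N\,W$, where $W=AZ/\sqrt n$ is standard Gaussian.

Let $\Pi$ project onto the kernel of $A$, and put $v=\Pi(g(A,Ax)-X)$. Given $A$, the vector $\Pi Z$ is independent of $v$, and
$$\|g(A,Ax)-x\|^2\ge\big\|v-\sqrt{N/n}\,\Pi Z\big\|^2. \tag{11}$$
As an estimate of $X$, the vector $\Pi g(A,Ax)$ has squared error $\|v\|^2+\|(I-\Pi)X\|^2$. By (8), the second term has mean at most $m/(n-k)=o(1)$.

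Under (3), taking expectations in (11) gives $\mathbb E\|v\|^2\le(C-1+m/n)N$.

Under the guarantee in probability, use three facts that hold with probability $1-o(1)$: $\|Z\|^2/n=1+o(1)$, $\|\Pi Z\|^2/n=1+o(1)$, and $|\langle v,\Pi Z\rangle|\le n^{1/4}\|v\|$. Then (11) gives $\|v\|^2\le(C-1+o(1))N$ with probability $1-o(1)$. Projecting the estimate onto the unit ball bounds its squared error by $4$ on the remaining event.

In both cases $\mathrm{mmse}(N)\le(C-1)N+o(1)$, uniformly in $N$. By (10), $C-1\ge\Phi(2/a)>\Phi(c)=C-1$, a contradiction. ∎

### B. Comparison with Gaussian and Haar matrices

The next bound is a form of the all-or-nothing phenomenon [10]. We include a proof so that the comparison holds throughout (4). A Haar matrix here has uniformly random orthogonal rows of norm $\sqrt n$.

**Proposition 6.** *Assume (4). If $A$ is standard Gaussian or Haar, every estimator has worst-case ratio at least $e^c-1-o(1)$.*

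*Proof:* First let $A$ be Gaussian. In this proof, take all signs in $X$ positive. Fix $N$ with $\log(1+1/N)<c$, and let $Y=AX+\sqrt N\,W$. Draw $X'$ from the posterior, and let $\mathcal I$ be the set of sections on which $X'$ and $X$ agree. Then $1-\mathrm{mmse}(N)=\mathbb E|\mathcal I|/k$.

Let $\varphi_v$ be the density of $\mathcal N(0,vI_m)$. The conditional density of $Y$ obeys $p(Y|A)\ge e^{-k}\varphi_{1+N}(Y)$, except with probability $e^{-k}$. When it does, the posterior probability that $\mathcal I$ equals a given set $\mathcal D$ of size $uk$ is at most
$$e^kB^{-k}\sum_{x'}\frac{\varphi_N(Y-Ax')}{\varphi_{1+N}(Y)},$$
where the sum is over the $x'$ that agree with $X$ exactly on $\mathcal D$. Averaging this expression over the columns not used by $X$ gives at most
$$e^kB^{-uk}\,\frac{\varphi_{1+N-u}(Y-AX_{\mathcal D})}{\varphi_{1+N}(Y)}.$$
Here $X_{\mathcal D}$ is the part of $X$ in the sections $\mathcal D$.

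There are only $2^k=e^{o(m)}$ sets $\mathcal D$. By chi-square concentration, with probability $1-o(1)$ the last expression is, for all $\mathcal D$, at most
$$\exp\Big\{\frac m2\Big[\log\frac{1+N}{1+N-u}-cu+o(1)\Big]\Big\}.$$
By convexity, the logarithm is at most $u\log(1+1/N)$. Summing over $\mathcal D$ shows that $|\mathcal I|/k\to0$ in probability. Hence $\mathrm{mmse}(N)\to1$, and the ratio is at least $1/N-o(1)$. Let $1/N$ increase to $e^c-1$.

A Haar matrix can be written as $(GG^{\mathsf T}/n)^{-1/2}G$. For fixed $\alpha\in(0,1)$, we have $GG^{\mathsf T}\succeq(1-\alpha)nI$ with probability $1-o(1)$. On this event, the Haar observation at noise level $N$ can be simulated from the Gaussian one at level $(1-\alpha)N$. Letting $\alpha\to0$ gives the same bound. ∎

Convexity gives $\Phi(c)<(e^c-1)/2$, and clearly $\Phi(c)<(e^c-1)/c$. These matrices therefore lose a factor of more than $\max(2,c)$.

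## IV. PROOF OF THEOREM 1

All $O(\cdot)$ and $o(\cdot)$ terms in this section are deterministic and uniform in $x$, $\sigma$ and $t$. They may depend on $c$ and $\eta$.

Set $\ell=\lceil k/h\rceil$ and $\rho=\sqrt{2\ell\Lambda/m}=\sqrt{c_n\ell/k}$. The choice of $h$ ensures that
$$h\to\infty,\quad \ell\to\infty,\quad \rho\to0,\quad hk=o(\ell\Lambda),\quad \log(en/\ell)\sim\Lambda. \tag{12}$$

Let $K\subset S$ index the $k+\ell$ and the $2hk$ largest entries of $x$ in magnitude. For $\theta>0$, define
$$D(\theta)=\sum_{i\in K}z_i^2\,\mathbf 1\{z_i^2\le\theta\},\qquad F(\theta)=\sum_{i\in K}x_i^2\,\mathbf 1\{z_i^2\le\theta\}.$$
If the entries of $K$ below level $\theta$ are missed, then $D$ is the interference they cause and $F$ is the estimation error they cause. Finally, let
$$V=\mathbb R^S+\mathbb R\bar z,\qquad \Delta=\bar G^{\mathsf T}\bar G/m-I.$$

The following two lemmas are proved in Sections IV-A and IV-B.

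**Lemma 7.** *With probability $1-o(1)$, we have $\|z_{K^c}\|^2\le(1+o(1))\,e_k(x)^2$ and*
$$D(\theta)+F(\theta)/\Phi_\eta\le(1+o(1))\,k\theta/c_2\qquad\text{for all }\theta>0. \tag{13}$$

**Lemma 8.** *With probability $1-o(1)$:*

*(a) $|\langle u,\Delta v\rangle|\le4\rho\|u\|\|v\|$ whenever $u,v\in V+\mathbb R^T$ and $|T|\le2\ell$;*

*(b) $\|(\Delta v)_T\|\le(1+o(1))\,\rho\|v\|$ whenever $v\in V$ and $|T|=\ell$.*

We work on these two events, and the rest of the argument is deterministic. The case $\bar z=0$ is trivial, so assume $\bar z\ne0$.

**False detections.** Let $f^t$ be the part of $z^t$ outside $S$. We claim that every computed iterate satisfies
$$|\mathrm{supp}\,f^t|<\ell,\qquad\|f^t\|\le h^{-1/4}\tau_t. \tag{14}$$
This holds for $t=0$. Suppose that it holds at $t$ and that the decoder has not stopped.

Put $v=\bar z-z^t$. Since $\|\bar Gv\|\le\sqrt m\,\tau_t$, Lemma 8(a) gives
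$$\|v\|\le(1+o(1))\,\tau_t. \tag{15}$$
The vector thresholded in (6) is $z+\zeta$, where $\zeta$ consists of the first $n$ entries of $\Delta v$. Apply Lemma 8(b) to $v+f^t\in V$, and Lemma 8(a) to $f^t$. For every $T$ of size $\ell$,
$$\|\zeta_T\|\le(1+o(1))\rho\|v+f^t\|+4\rho\|f^t\|\le(1+o(1))\,\rho\tau_t. \tag{16}$$
Thus fewer than $\ell$ entries of $\zeta$ exceed $(\sqrt c+o(1))\,\tau_t/\sqrt k$ in magnitude.

Since $z^t$ has at most $hk$ nonzero entries, it vanishes on at least $hk$ coordinates of $S$. So $\|v\|^2\ge hk\,s_-\min_{i\in S}x_i^2$, which implies
$$\max_{j\notin S}|z_j|=O\big(\tau_t/\sqrt{hk}\big). \tag{17}$$
Because $c_1>c$, fewer than $\ell$ coordinates outside $S$ survive the threshold. By (16) and (17), their total norm is $O(\tau_t\sqrt{\ell/k})=O(h^{-1/2}\tau_t)$. This proves (14) at $t+1$, for large $n$.

**The error after one step.** Let $\Omega$ be the support of $z^{t+1}$. By Lemma 8(a), (14) and (15),
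$$\|\zeta_{S\cup\Omega}\|\le4\rho\|v\|=o(\tau_t).$$
Set $\theta=c_2\tau_t^2/k$, and write $D=D(\theta)$ and $F=F(\theta)$.

On $\Omega$, the error $z^{t+1}-z$ equals $\zeta$. If $i\in K\setminus\Omega$ and $z_i^2>\theta$, then $|z_i+\zeta_i|\le\sqrt{c_1/c_2}\,|z_i|$, so $|z_i|=O(|\zeta_i|)$. These two kinds of coordinates contribute $o(\tau_t^2)$ to the squared error. Every other coordinate is estimated by zero, and it either lies outside $K$ or is counted in $D$ and $F$. Therefore
$$\|z^{t+1}-z\|^2\le D+\|z_{K^c}\|^2+o(\tau_t^2), \tag{18}$$
$$\|x^{t+1}-x\|^2\le F+e_k(x)^2+o(\tau_t^2). \tag{19}$$
Moreover, (13) reads
$$D+F/\Phi_\eta\le(1+o(1))\,\tau_t^2. \tag{20}$$
Inequalities (19) and (20) prove the claim of Theorem 1 about every iterate.

**Stopping.** Suppose that the decoder stops because the residual is too large. Lemma 8(a) gives
$$\tau_{t+1}^2\le(1+4\rho)\big(\sigma^2+\|z^{t+1}-z\|^2\big).$$
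With (18), (20) and Lemma 7, this yields
$$\tau_t^2\le D+\nu^2+o(\tau_t^2+\nu^2). \tag{21}$$
The interference $D$ cancels between (20) and (21), leaving
$$F/\Phi_\eta\le\nu^2+o(\tau_t^2+\nu^2).$$
Since $D\le s_+F$, substituting this into (21) shows that $\tau_t=O(\nu)$. Hence $F\le(\Phi_\eta+o(1))\nu^2$, and (19) proves (7).

Suppose instead that $|\Omega|>hk$. By (16), at least $hk-k-2\ell$ indices of $\Omega\setminus K$ have
$$|z_i|\ge(\sqrt{c_1}-\sqrt c-o(1))\,\tau_t/\sqrt k.$$
Lemma 7 then gives $h\tau_t^2=O(\nu^2)$. So $\tau_t\le\nu$ for large $n$, and (7) follows from the bound on the iterates.

If the decoder never stops, (15) shows that $z^t\to z$, so $\hat x=x$. This completes the proof of Theorem 1. ∎

### A. Proof of Lemma 7

The sum $\|z_{K^c}\|^2$ has mean at most $e_k(x)^2$. Each $i\notin K$ has $x_i^2\le e_k(x)^2/\ell$, so the variance is at most $s_+^2e_k(x)^4/\ell$. Chebyshev's inequality gives the first claim.

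Put $b=1/\Phi_\eta$. The gain $s_i$ has density $1/(c_2(s+b))$ on $[s_-,s_+]$. The left side of (13), divided by $\theta$, is the sum over $i\in K$ of
$$\xi_i(\theta)=\frac{(s_i+b)x_i^2}{\theta}\,\mathbf 1\{s_ix_i^2\le\theta\}\in[0,\,1+b/s_-].$$
The factor $s+b$ cancels against the density. Whatever the nonzero value of $x_i$,
$$\mathbb E\,\xi_i(\theta)\le\frac{x_i^2}{c_2\theta}\int_0^{\theta/x_i^2}ds=\frac1{c_2}.$$
The same bound is trivial when $x_i=0$.

As a function of $\theta$, the sum decreases between its jumps. It therefore suffices to bound it at the nonzero points $\theta=z_j^2$, $j\in K$. Given $s_j$, the terms with $i\ne j$ are independent and bounded, with means at most $1/c_2$. Hoeffding's inequality and a union bound over $j$ give
$$\sup_{\theta>0}\sum_{i\in K}\xi_i(\theta)\le\frac{k+\ell}{c_2}+k^{2/3}+O(1)$$
with probability $1-o(1)$. Since $\ell=o(k)$, this is (13). ∎

### B. Proof of Lemma 8

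Condition on the gains. Then $V$ is fixed, and its dimension $d$ is $2hk$ or $2hk+1$.

We use the following bound [19]. Except with probability $2e^{-r^2/2}$, an $a\times d$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt d+r$ and, if $a\ge d$, smallest singular value at least $\sqrt a-\sqrt d-r$.

For (a), apply this to $\bar G$ on each space $V+\mathbb R^T$ with $|T|=2\ell$, taking $r^2=6\ell\Lambda$. By (12), there are at most $e^{(2+o(1))\ell\Lambda}$ such spaces, each of dimension $o(\ell\Lambda)$. With probability $1-o(1)$, all singular values of $\bar G/\sqrt m$ on them lie within $(\sqrt3+o(1))\rho$ of one. Since $2\sqrt3<4$, this proves (a).

For (b), let $P$ project onto $V$. For $v\in V$,
$$\Delta v=P\Delta v+\tfrac1m(I-P)\bar G^{\mathsf T}\bar Gv.$$
Taking $r=\sqrt d$ shows that, with probability $1-o(1)$, the first term has norm $O(\sqrt{d/m})\|v\|=o(\rho)\|v\|$ for all $v\in V$.

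For the second term, condition on $\bar GP$, which is independent of $\bar G(I-P)$. Let the columns of $Q$ be an orthonormal basis of $\bar GV$. The rows of $(I-P)\bar G^{\mathsf T}Q$ indexed by $T$ form an $\ell\times d$ matrix. Its columns are i.i.d. centered Gaussian vectors with covariance at most the identity. Take $r^2=2\log\binom n\ell+2\ell$. With probability $1-o(1)$, all of these matrices have norm at most
$$\sqrt\ell+\sqrt d+r\le(1+o(1))\sqrt{2\ell\Lambda}.$$
Together with $\|\bar Gv\|\le(1+o(1))\sqrt m\,\|v\|$, this proves (b). ∎

## V. PROOF OF THEOREM 3

We treat different noise levels as different receivers of a broadcast channel. The difficulty is that a general matrix comes with no messages: the sections that a receiver recovers may depend on both the signal and the noise. The next lemma, proved in Section V-A, removes the dependence on the noise. Here $H$ denotes Shannon entropy.

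**Lemma 9.** *For each $N>0$ there is a finite-valued function $M$ of $(A,X)$ such that*
$$H(M\mid A)\ge k\Lambda\big(1-\mathrm{mmse}(N)-2^{-k}\big) \tag{22}$$
*and, for every $\alpha\in(0,1)$,*
$$H\big(M\mid A,\ AX+\sqrt{(1-\alpha)N}\,W\big)\le3k/\alpha. \tag{23}$$

For $j=1,\dots,L+1$, set
$$N_j=\frac1R\Big(1-\frac{j-1}{L}\Big),\qquad v_j=\Big(1-\frac1L\Big)N_j.$$
For $j\le L$, let $M_j$ be the message that Lemma 9 provides at level $N_j$. Write $M^j=(M_1,\dots,M_j)$, with $M^0$ empty, and let $H_j=H(M^j\mid A)$. With $\mathsf h$ denoting differential entropy, define the entropy powers
$$P_j(v)=\frac1{2\pi e}\exp\Big\{\frac2m\,\mathsf h\big(AX+\sqrt v\,W\mid A,M^j\big)\Big\}.$$
By (2), (8) and the maximum entropy property of the Gaussian distribution,
$$v\le P_j(v)\le v+\frac n{n-k}. \tag{24}$$

By (23) with $\alpha=1/L$,
$$\frac m2\log\frac{P_{j-1}(v_j)}{P_j(v_j)}=I\big(M_j;\,AX+\sqrt{v_j}\,W\mid A,M^{j-1}\big)\ge H_j-H_{j-1}-3kL.$$
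Setting $a_j=\exp\{\frac2m(H_j-3jkL)\}$, so that $a_0=1$, this says
$$a_{j-1}P_{j-1}(v_j)\ge a_jP_j(v_j). \tag{25}$$

The conditional entropy power inequality [16] states that $P_j(v)-v$ is nondecreasing in $v$. Put $q_j=P_{j-1}(v_j)-v_j$ for $j\le L$, and $q_{L+1}=0$. Then $P_j(v_j)\ge q_{j+1}+v_j$, where the case $j=L$ follows from (24). So (25) gives
$$a_{j-1}q_j-a_jq_{j+1}\ge v_j(a_j-a_{j-1}).$$
Sum over $j$, sum by parts using $v_{L+1}=0$, and apply (24):
$$\frac n{n-k}\ge q_1\ge\sum_{j=1}^L(v_j-v_{j+1})(a_j-1)=\frac{1-1/L}{R}\cdot\frac1L\sum_{j=1}^L(a_j-1). \tag{26}$$

Finally, (22) and the hypothesis on $\mathrm{mmse}$ give
$$H_j\ge H(M_j\mid A)\ge k\Lambda\Big(\frac{j-1}L-\beta-2^{-k}\Big).$$
Hence $a_j\ge e^{c_n(u-\omega)}$ for all $u\in[(j-1)/L,\,j/L]$. The average in (26) is therefore at least
$$\int_0^1\big(e^{c_n(u-\omega)}-1\big)\,du=e^{-\omega c_n}\big(1+\Phi(c_n)\big)-1.$$
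This proves (9). ∎

### A. Proof of Lemma 9

Draw $X'$ from the posterior of $X$ given $(A,\,AX+\sqrt N\,W)$. Let $\mathcal I\subset\{1,\dots,k\}$ be the set of sections on which $X'$ and $X$ agree. Then
$$\mathbb E|\mathcal I|\ge k\,\mathbb E\langle X,X'\rangle=k\,(1-\mathrm{mmse}(N)).$$

Given $(A,X)$, call a set of sections *likely* if $\mathcal I$ equals it with conditional probability at least $4^{-k}$. The unlikely sets have total probability at most $2^{-k}$. Let $\mathcal D=\mathcal D(A,X)$ be a largest likely set, with ties broken in a fixed order. Then
$$\mathbb E|\mathcal D|\ge\mathbb E|\mathcal I|-k2^{-k}.$$

Define $M=(\mathcal D,X_{\mathcal D})$. Each section of $X$ takes $2B\ge n/k$ values, and $X$ is independent of $A$. So
$$H(M\mid A)=H(X)-H(X\mid A,M)\ge\mathbb E|\mathcal D|\log(2B)\ge\Lambda\,\mathbb E|\mathcal D|.$$
This proves (22).

For (23), consider the following way to guess $M$ from $(A,y)$. Draw $X'$ from the posterior at level $N$, draw a uniformly random set $\mathcal D'$ of sections, and output $(\mathcal D',X'_{\mathcal D'})$. Let $\pi(\cdot\mid A,y)$ be the distribution of the guess. Because $\mathcal D$ is likely, for every value of $(A,X)$,
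$$\mathbb E_W\,\pi\big(M\mid A,\,AX+\sqrt N\,W\big)\ge2^{-k}4^{-k}=8^{-k}. \tag{27}$$

Let $W'$ be an independent copy of $W$. Borell's reverse hypercontractive inequality [20], in the limiting form used in [17], states that every measurable $f:\mathbb R^m\to[0,1]$ obeys
$$\mathbb E_W\log\mathbb E_{W'}f\big(\sqrt{1-\alpha}\,W+\sqrt\alpha\,W'\big)\ge\frac1\alpha\log\mathbb E\big[f(W)^\alpha\big]\ge\frac1\alpha\log\mathbb Ef(W).$$
Define the smoothed guess
$$\tilde\pi(\cdot\mid A,y)=\mathbb E_{W'}\,\pi\big(\cdot\mid A,\,y+\sqrt{\alpha N}\,W'\big),$$
and let $Y=AX+\sqrt{(1-\alpha)N}\,W$. For fixed $(A,X)$, apply the inequality to $f(u)=\pi(M\mid A,\,AX+\sqrt N\,u)$, and use (27). Since $\tilde\pi(\cdot\mid A,Y)$ is a probability distribution,
$$H(M\mid A,Y)\le-\mathbb E\log\tilde\pi(M\mid A,Y)\le\frac{k\log8}{\alpha}\le\frac{3k}\alpha.$$
This proves (23). ∎

## VI. DISCUSSION

Theorems 4 and 5 give the exact limits of nonadaptive randomized sensing for two standard criteria when $k\to\infty$ and $k/n\to0$. Theorem 1 shows that a simple iteration approaches these limits with high probability. Only the bound in expectation uses exhaustive search.

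The result can also be stated in the proportional setting of [2]. Let $M^{\rm opt}(\delta,\varepsilon)$ be the upper limit of $(m/n)R_n(m,k)$ for $m=\lceil\delta n\rceil$ and $k=\lceil\varepsilon n\rceil$. Theorem 4 allows $k/n$ to vanish arbitrarily slowly, so a diagonal argument gives
$$M^{\rm opt}(\delta,\varepsilon)\sim\delta\,\Phi\Big(\frac{2\varepsilon\log(1/\varepsilon)}{\delta}\Big)$$
as $\varepsilon\to0$ with the argument of $\Phi$ bounded. For fixed $\delta$ this is asymptotic to $\varepsilon\log(1/\varepsilon)$, half the classical minimax risk for observing every coordinate directly with equal gain.

The results do not determine the optimum at a fixed positive $\varepsilon$, for bounded $k$, or for a failure probability that stays fixed. They also do not identify the best single deterministic matrix, since the construction relies on the signal not knowing the gains. Adaptive measurements fall outside the converse and can do much better [21].

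A natural next problem is to evaluate $M^{\rm opt}(\delta,\varepsilon)$ for all $\delta>\varepsilon$. Lemma 9 discards $O(k)$ nats, which is negligible only when $\log(n/k)\to\infty$, so a finer converse would be needed.
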